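# The Sparsity Threshold for Root-n Inference of the Mean Outcome under an Optimal Dynamic Treatment Regime

Claude

*Autonomous unpublished manuscript*

Before treatment is individualized, one wants to know what the best individualized regime would achieve. The usual confidence intervals for this optimal value require the optimal regime to be learned with regret $o(n^{-1/2})$. When the treatment contrasts are $s$-sparse and linear in $p$ covariates, this limits them to $s\log p\ll\sqrt n$. We determine when root-$n$ inference is possible at all. We allow any fixed numbers of stages and treatments and sub-Gaussian covariates of unknown distribution, and we impose the usual margin condition. Up to powers of $\log n$, root-$n$ inference is possible if and only if either $s\log p\ll\sqrt n$, or $p\ll n$ and $s\ll n^{3/5}$. More precisely, for every $p$ and all $s\log p\le n^{2/3}$, the minimax rate is
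$$n^{-1/2}+\frac{\min(s\log p,\sqrt p)}{n}+\Big(\frac{s\log p}{n}\Big)^{5/4}$$
up to such powers. In the root-$n$ region, our estimator has the same limit distribution as if the optimal regime were known. This holds even where every learned regime has worst-case regret far above $n^{-1/2}$.

*Keywords:* dynamic treatment regime, optimal value function, ultrahigh dimensions, minimax rate, nonsmooth functional, double robustness.

## 1. Introduction

A treatment that helps one patient can harm another. An optimal treatment regime (OTR) uses each patient's history to choose the best treatment at each stage [14]. Its mean outcome, the optimal value, is the most that individualization can deliver.

For a fixed number of covariates, [13], [15] and [17] constructed confidence intervals (CIs) for the optimal value, and [20] did so by smoothing the maximum. Shi, Song, Lu and Zhang [16] considered a linear contrast in ultrahigh dimensions. They showed that the (augmented) inverse propensity-score weighted estimator, (A)IPWE, of the value of a sparse estimated regime is asymptotically normal around the optimal value, with no bias correction. Their sparsity level is $o(\sqrt n/\log p)$, and they left multiple stages and treatments open. The sample-splitting analysis in [12] also assumes $s\log p=o(\sqrt n)$. All these procedures need the regret of the estimated regime, or the squared error of an estimated regression, to be $o(n^{-1/2})$.

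A second line of work estimates the value without learning the regime. For single-stage bandits, [9] treated Gaussian covariates. For covariates with known moments, [10] combined polynomial approximation with U-statistics, with a general sample size bound exponential in the inverse accuracy. In a Gaussian sequence model the gain is only logarithmic [8]. These results do not give the root-$n$ threshold for the model of [16].

This paper finds that threshold for sub-Gaussian covariates, with any fixed numbers of stages and treatments. When $p\gg n$, the condition $s\log p\ll\sqrt n$ is necessary. When $p\ll n$, it can be relaxed to $s\ll n^{3/5}$ and no further. Between $\sqrt n$ and $n^{3/5}$ the regret is not negligible, so it has to be estimated. There are three difficulties.

- The margin condition gives the regret no smoothness.
- The covariate distribution, which defines the regret, is unknown.
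- Errors in later decisions bias the regression equations of earlier stages by much more than $n^{-1/2}$.

We estimate the regret by a high-degree polynomial in the residuals, chosen by a convex program given the covariates. The program guards against a few outliers, and this absorbs the bias from later stages. The main technical step is a high-moment bound for U-statistics of growing order that remains valid for $p\gg n$.

Several ideas are borrowed. Approximating a nonsmooth functional and estimating the approximant without bias goes back to [11] and [2], and was applied to the optimal value in [10]. Choosing an estimator by a minimax convex program follows [5]. Certifying such a program with the unknown precision matrix follows [7]. Our lower bounds use sparse mixtures as in [19] and a hidden non-Gaussian direction as in [4].

Section 2 describes the model. Section 3 gives the estimator for randomized studies, and Section 4 allows estimated propensity scores. Section 5 contains the lower bounds. All proofs are in Section 6, and Section 7 discusses what remains open.

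## 2. Optimal treatment regime

There are $T$ stages and treatments $0,1,\dots,J$, with $T$ and $J$ fixed. At stage $t$ we observe covariate vectors $X_{t,1},\dots,X_{t,J}\in\mathbb R^p$ and then the treatment $A_t$. Put $X_{t,0}=0$. The history $H_t$ consists of everything observed before $A_t$, and $Y$ is the final outcome. A regime $d$ maps each $H_t$ to a treatment. Its value $V(d)$ is the mean potential outcome under $d$. We assume:

(A1.) Observed variables equal the potential ones under the treatments received.

(A2.) Given $H_t$, the treatment $A_t$ is independent of the potential variables.

Let $\pi_t(a)=\Pr(A_t=a\mid H_t)$, and define backwards
$$V_{T+1}=Y,\qquad Q_t(a)=\mathrm E(V_{t+1}\mid H_t,A_t=a),\qquad V_t=\max_aQ_t(a).$$
Under positivity, an OTR maximizes $Q_t$ at each stage, and the optimal value is $V_0=\mathrm EV_1$ [14].

For $\beta\in\mathbb R^p$, let $g_{t,\beta}$ be the difference between the largest and the second largest of the numbers $X_{t,a}^T\beta$, $0\le a\le J$. Write $\|W\|_{\psi_2}=\inf\{c>0:\mathrm E\exp(W^2/c^2)\le2\}$. For a constant $M$ and all $t$ and $a$, assume:

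(A3.) $Q_t(a)=h_t(H_t)+X_{t,a}^T\beta_t$, with $\|\beta_t\|_0\le s$ and $\|\beta_t\|_2\le M$.

(A4.) $\|v^TX_{t,a}\|_{\psi_2}\le M\|v\|_2$ for all $v$, and $\lambda_{\min}(\sum_a\mathrm EX_{t,a}X_{t,a}^T)\ge1/M$.

(A5.) $\pi_t(a)\ge1/M$ and $\|Y\|_{\psi_2}\le M$.

(A6.) $\Pr(g_{t,\beta_t}\le u)\le Mu$ for all $u>0$.

Let $\mathcal P$ be the class of these distributions. No model is imposed on the baselines $h_t$, the transitions or the noise variance. For $T=J=1$, we have the linear contrast and the margin condition of [16]. That paper assumes bounded coordinates in place of (A4), and neither assumption implies the other.

Throughout, $2\le s\le p$ and
$$\ell=\log n,\qquad \kappa=s\log(np),\qquad r=\sqrt{\kappa/n}.$$
We assume $\kappa\le n^{1-c_0}$ for a fixed $c_0>0$, so $p$ may grow exponentially in a power of $n$. The two rates that appear below are
$$\varepsilon_n=n^{-1/2}+\frac{\min(\kappa,\sqrt p)}n+r^{5/2},\qquad \omega_n=r^{5/2}+\min\Big\{r^2,\ \frac{\sqrt p\,(1+r^2\sqrt\kappa)}n\Big\}.$$
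Direct comparison shows that
$$\omega_n\le2\varepsilon_n\quad\text{if}\quad\kappa\le n^{2/3},\ \text{ or }\ p\le n,\ \text{ or }\ p\ge\kappa^2.\tag{2.1}$$

## 3. Estimation and inference for the optimal value

Split $n$ i.i.d. trajectories into a training half and an evaluation half, each of size $m=n/2$. The training half supplies estimates $\hat\pi_t$, $\hat h_t$ and $\tilde\beta_t$. In this section the propensity scores are known, and we take $\hat\pi_t=\pi_t$ and $\hat h_t=0$.

Give each patient an independent label $B$, uniform on $\{1,\dots,J\}$, and put
$$Z_t=X_{t,B},\qquad\varpi_t=\frac{I(A_t=B)}{\hat\pi_t(B)}-\frac{I(A_t=0)}{\hat\pi_t(0)}.$$

**The initial regime.** Start from $\tilde Y_{T+1}=Y$. For $t=T,\dots,1$, let $\tilde\beta_t$ be the best $s$-sparse least squares fit of $\varpi_t\tilde Y_{t+1}$ on $Z_t$ in the training half, and set
$$\tilde Y_t=\tilde Y_{t+1}+\max_aX_{t,a}^T\tilde\beta_t-X_{t,A_t}^T\tilde\beta_t.$$
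Let $\tilde d_t$ be the smallest maximizer of $\hat Q_t(a)=\hat h_t+X_{t,a}^T\tilde\beta_t$.

**Its value.** The AIPWE [1, 21] averages $\hat Y_1$, where $\hat Y_{T+1}=Y$ and
$$\hat Y_t=\hat Q_t(\tilde d_t)+\frac{I(A_t=\tilde d_t)}{\hat\pi_t(A_t)}\{\hat Y_{t+1}-\hat Q_t(A_t)\}.\tag{3.1}$$

**Its regret.** Define
$$w_t=\prod_{u<t}\frac{I(A_u=\tilde d_u)}{\hat\pi_u(A_u)},\qquad L_{t,\beta}=\max_aX_{t,a}^T\beta-X_{t,\tilde d_t}^T\beta,\qquad R_t(\beta)=\mathrm E(w_tL_{t,\beta}).$$
With known propensity scores, the regret of $\tilde d$ is $\sum_tR_t(\beta_t)$. If $\kappa<\sqrt n/\ell^5$ or $p>\kappa^2$, we estimate each term by $\hat R_t=0$. Otherwise we proceed as follows. Put
$$\lambda=\ell^2r,\qquad\sigma=2\ell,\qquad q_0=\lceil\ell^6\kappa\rceil.$$
Let $[x]_c$ be $x$ truncated to $[-c,c]$, and let $\mathbb P_m$ denote the average over the evaluation half. The candidate coefficients and outlier patterns are
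$$\begin{aligned}
\mathcal G_t&=\{\beta\in n^{-2}\mathbb Z^p:\|\beta\|_0\le s,\ \|\beta-\tilde\beta_t\|_2\le\ell r\},\\
\hat{\mathcal B}_t&=\{\beta\in\mathcal G_t:\mathbb P_m(g_{t,\beta}\le u)\le\ell u\text{ for }u=r^2,2r^2,4r^2,\dots\},\\
\mathcal E&=\{\eta\in\{-1,0,1\}^m:\|\eta\|_0\le q_0\}.
\end{aligned}$$
A candidate $\beta$ predicts residual means and an empirical regret,
$$\mu_i(\beta)=[Z_{t,i}^T(\beta-\tilde\beta_t)]_\lambda,\qquad R_{t,m}(\beta)=\mathbb P_m(w_t[L_{t,\beta}]_\lambda).$$

Let $\xi$ be a vector of $m$ independent random signs. Call a polynomial on $\mathbb R^m$ *multi-affine* if it has degree at most one in each variable. Among these, let $\hat G_t$ minimize
$$\max_{\beta\in\hat{\mathcal B}_t,\ \eta\in\mathcal E}\ \mathrm E_\xi\big[G\{\mu(\beta)+\sigma\eta+\sigma\xi\}-R_{t,m}(\beta)\big]^2.\tag{3.2}$$
This is a maximum of finitely many strictly convex quadratics in the coefficients of $G$, so the minimizer is unique. Set $\hat G_t=0$ if $\hat{\mathcal B}_t$ is empty. With the residual $e_t=\varpi_t\{\hat Y_{t+1}-\hat Q_t(A_t)\}$, define
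$$\hat R_t=\hat G_t([e_{t,1}]_\ell,\dots,[e_{t,m}]_\ell).$$

Our estimator $\hat V$ is $\mathbb P_m\hat Y_1+\sum_t\hat R_t$, averaged over the two choices of training half as in [3]. Let $\hat\sigma_V^2$ be the sample variance of the $n$ values of $\hat Y_1$. Let $Y^{or}$ be the oracle version of $\hat Y_1$, computed with $(\pi_t,0,\beta_t)$ in place of $(\hat\pi_t,\hat h_t,\tilde\beta_t)$.

**Theorem 3.1.** *Assume (A1)–(A6) and known propensity scores. The following hold along any sequence of distributions in $\mathcal P$.*

*(i) With probability tending to one, $|\hat V-V_0|\le\ell^{25}(n^{-1/2}+\omega_n)$.*

*(ii) Suppose that $\liminf\operatorname{Var}(Y^{or})>0$ and*
$$\min(\kappa,\sqrt p)\le n^{1/2}/\ell^{25},\qquad\kappa\le n^{3/5}/\ell^{25}.\tag{3.3}$$
*Then*
$$\hat V=\frac1n\sum_{i=1}^nY_i^{or}+o_p(n^{-1/2}),\qquad\frac{\sqrt n(\hat V-V_0)}{\hat\sigma_V}\xrightarrow{d}N(0,1).\tag{3.4}$$

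Thus $\hat V\pm z_{\alpha/2}\hat\sigma_V/\sqrt n$ is an asymptotically valid CI. Estimating the regret adds nothing to its first-order length.

The term $r^{5/2}$ has a simple origin. The regret comes from a fraction of about $r$ of the patients, each of whom loses about $r$. Its empirical version therefore fluctuates by $r^{3/2}/\sqrt n$ for one candidate, and by $r^{3/2}\sqrt{\kappa/n}$ over all candidates. Section 5 shows that no estimator avoids this error.

## 4. Doubly robust inference procedure

Now let $\hat\pi_t$, $\hat h_t$ and $\tilde\beta_t$ be arbitrary estimates from the training half. With norms taken over a new trajectory, put
$$\Delta=\max_{t,a}\|\hat\pi_t(a)-\pi_t(a)\|_{L^2}\big(\|\hat h_t-h_t\|_{L^2}+\|\tilde\beta_t-\beta_t\|_2\big).$$
For a constant $M_1$ and both training halves, assume:

(A7.) With probability tending to one, $\hat\pi_t(a)\ge1/M_1$, $\|\hat h_t\|_{\psi_2}\le M_1$, $\|\tilde\beta_t-\beta_t\|_2\le\ell r/2$ and $\Delta\le n^{-1/2}$.

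(A8.) We have $\Delta=o_p(n^{-1/2})$ and $\|\hat\pi_t(a)-\pi_t(a)\|_{L^2}+\|\hat h_t-h_t^*\|_{L^2}=o_p(1)$, for some nonrandom functions $h_t^*$ with $\|h_t^*\|_{\psi_2}\le M_1$.

**Theorem 4.1.** *Under (A1)–(A7), Theorem 3.1(i) holds. If (A8) also holds, then so does Theorem 3.1(ii), with $Y^{or}$ computed from $(\pi_t,h_t^*,\beta_t)$.*

This is double robustness in the sense of a product of errors. The baseline models may be wrong if the propensity scores are known. When $h_t^*=h_t$, the variable $Y^{or}-V_0$ is the usual nonparametric efficient influence function [17]. Unlike [16], we do not cover a misspecified propensity model.

## 5. Minimax lower bounds

In this section, $M$ exceeds a constant that depends only on $T$ and $J$. The propensity scores are known.

**Theorem 5.1.** *There is $c>0$ such that, for all large $n$,*
$$\inf_{\check V}\sup_{P\in\mathcal P}\Pr\big(|\check V-V_0|\ge c\,\varepsilon_n/\ell^3\big)\ge1/4,$$
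*where the infimum is over all estimators.*

Theorems 3.1 and 5.1 and (2.1) give our main conclusion.

**Corollary 5.1.** *If $\kappa\le n^{2/3}$, or $p\le n$, or $p\ge\kappa^2$, the minimax rate for $V_0$ is $\varepsilon_n$ up to powers of $\log n$. Root-$n$ inference is possible under (3.3). No estimator is uniformly root-$n$ consistent if*
$$\min(\kappa,\sqrt p)\ge n^{1/2}\ell^4\qquad\text{or}\qquad\kappa\ge n^{3/5}\ell^4.$$

The next result shows that, for $s\gg\sqrt n$, a better initial regime cannot replace the regret correction.

**Proposition 5.1.** *There is $c>0$ such that, if $s\to\infty$, every estimated regime $\hat d$ satisfies*
$$\sup_{P\in\mathcal P}\Pr\{V_0-V(\hat d)\ge cs/n\}\to1.$$

## 6. Technical proofs

Constants $C$ and $c$ depend only on $T,J,M,M_1,c_0$. Inequalities are asserted for large $n$.

We use Bernstein's inequality and standard sub-Gaussian bounds [18]. In particular, if $z\in\mathbb R^p$ satisfies $\|v^Tz\|_{\psi_2}\le1$ for all unit $v$, then for $q\ge1$,
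$$\|(v^Tz)^2\|_{L^q}\le Cq,\qquad\big\|\|z\|_2^2\big\|_{L^q}\le C(p+q).\tag{6.1}$$

The first lemma transfers the guarantee in (3.2) to real residuals with biased means.

**Lemma 6.1.** *Let $G$ be multi-affine, with $\mathrm E_\xi G(\mu+\sigma\eta+\sigma\xi)^2\le\epsilon^2$ for all $\eta\in\mathcal E$. Let $y$ have independent coordinates with variances at most $\sigma^2/2$. Suppose $\mathrm Ey=\mu+\sigma\alpha$, where $\|\alpha\|_\infty\le1$ and $\|\alpha\|_1\le q_0/4$. Then $\mathrm EG(y)^2\le2\epsilon^2$.*

*Proof.* If a scalar $x$ has mean $\theta$ and variance at most $1/2$, then by the Cauchy–Schwarz inequality,
$$\mathrm E(u+vx)^2\le(u+v\theta)^2+v^2/2\le(1+2\theta^2)(u^2+v^2).$$
Apply this one coordinate at a time. With $y^\circ=y-\mathrm Ey$, we obtain for all vectors $\eta'$ and $\eta$,
$$\mathrm EG(\mu+\sigma\eta'+y^\circ)^2\le e^{2\|\eta'-\eta\|_2^2}\,\mathrm E_\xi G(\mu+\sigma\eta+\sigma\xi)^2.$$

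Now draw $\eta'_i$ independently, equal to $\operatorname{sign}(\alpha_i)$ with probability $|\alpha_i|$ and zero otherwise. Since $G$ is multi-affine, $G(y)=\mathrm E_{\eta'}G(\mu+\sigma\eta'+y^\circ)$. Let $\eta$ keep only the first $q_0$ nonzero entries of $\eta'$. Jensen's inequality gives
$$\mathrm EG(y)^2\le\epsilon^2\,\mathrm Ee^{2(\|\eta'\|_0-q_0)_+}\le\epsilon^2\big\{1+e^{(e^2-1)\|\alpha\|_1-2q_0}\big\}\le2\epsilon^2.\qquad\square$$

The second lemma is the moment bound. Write $\langle\Gamma,\Gamma'\rangle=\operatorname{tr}(\Gamma\Gamma')$.

**Lemma 6.2.** *Let $j\ge2$ and $q\ge1$ be integers, and let $\nu$ be a finite signed measure. Let $x_1,\dots,x_j$ be $\mathbb R^p$-valued functions with $\int|v^Tx_l|^j\,d|\nu|\le\Theta^j\|v\|_2^j$ for all $v$ and $l$. Let $\Gamma_1,\dots,\Gamma_j$ be independent positive semidefinite random matrices with finite moments. Put*
$$\Lambda=\iint\prod_{l=1}^jx_l(H)^T\Gamma_lx_l(H')\,d\nu(H)\,d\nu(H'),\qquad\gamma_l=\|\langle\Gamma_l,\Gamma_l'\rangle\|_{L^q}^{1/2},$$
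*where $\Gamma_l'$ is an independent copy of $\Gamma_l$. Then $(\mathrm E\Lambda^q)^{1/(2q)}\le\Theta^j\prod_l\gamma_l^{1/2}$.*

*Proof.* Every tensor $S$ of order $i$ satisfies
$$\|S[x_l(H^1),\dots,x_l(H^i)]\|_{L^j(|\nu|^{\otimes i})}\le\Theta^i\|S\|_F,\tag{6.2}$$
where $\|S\|_F$ is the Euclidean norm of its entries. Indeed, integrating the last variable bounds the left side by $\Theta\|(\sum_eS[\dots,e]^2)^{1/2}\|_{L^j}$, with $e$ running over the standard basis. Minkowski's inequality in $L^{j/2}$ and induction give (6.2).

Take $S_l=\mathrm E\Gamma_l^{\otimes q}$, which has order $2q$. Then $\|S_l\|_F^2=\mathrm E\langle\Gamma_l,\Gamma_l'\rangle^q=\gamma_l^{2q}$. By independence, Hölder's inequality and (6.2),
$$\mathrm E\Lambda^q\le\int\prod_{l=1}^j\big|S_l[x_l(H^1),\dots,x_l(H^{2q})]\big|\,d|\nu|^{\otimes2q}\le\prod_{l=1}^j\Theta^{2q}\gamma_l^q.\qquad\square$$

The third lemma smooths the maximum. For $u\in\mathbb R^J$, put $u_0=0$. Let $g(u)$ be the gap between the two largest of $u_0,\dots,u_J$, and let $a(u)$ be a maximizing index.

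**Lemma 6.3.** *There is a smooth $f:\mathbb R^J\to\mathbb R$ with the following property. For every $u$, every partial derivative of $x\mapsto f(x)-x_{a(u)}$, of any order including zero, is at most $C\{1+g(u)\}^{-2}$ in absolute value at $x=u$. The constant does not depend on the order.*

*Proof.* Choose $\mathcal K$ with integral one whose Fourier transform is real, even, smooth and supported in $[-1/2,1/2]$. Four integrations by parts give
$$|\mathcal K^{(i)}(x)|\le C(1+i)^42^{-i}(1+|x|)^{-4}\le C(1+|x|)^{-4}.$$
Let $f$ be the convolution of $\max_ax_a$ with $\prod_{a=1}^J\mathcal K(x_a)$. This convolution preserves linear functions.

At $x=u-v$, the function $\max_ax_a-x_{a(u)}$ lies in $[0,2\|v\|_\infty]$, and it vanishes if $\|v\|_\infty\le g(u)/2$. Placing the derivatives on the kernel gives the bound
$$C\int_{\|v\|_\infty>g(u)/2}\|v\|_\infty\prod_a(1+|v_a|)^{-4}\,dv\le C\{1+g(u)\}^{-2}.\qquad\square$$

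Both upper bounds rest on the next result. Its expectations are conditional on the training half.

**Proposition 6.1.** *Under (A1)–(A7), with probability tending to one,*
$$\Big|\mathrm E\hat Y_1+\sum_t\hat R_t-V_0\Big|\le\ell^{24}\omega_n+C\Delta+Cn^{-1/2}/\ell.$$

*Proof.* Condition on a training half for which the bounds in (A7) hold.

*Step 1: the bias of the AIPWE and of the residuals.* Let $\|\beta-\tilde\beta_t\|_2\le\ell r$. Then $0\le L_{t,\beta}\le2\max_a|X_{t,a}^T(\beta-\tilde\beta_t)|$, so $\|L_{t,\beta}\|_{\psi_2}\le C\lambda/\ell$. Let $\mathcal D_{t,\beta}$ be the event that $\tilde d_t$ is not the unique maximizer of $X_{t,a}^T\beta$. On this event $g_{t,\beta}\le L_{t,\beta}$, and outside it $L_{t,\beta}=0$. Therefore
$$\Pr(\mathcal D_{t,\beta})\le\Pr(g_{t,\beta}\le\lambda)+n^{-3},\qquad\mathrm EL_{t,\beta}\le\lambda\Pr(g_{t,\beta}\le\lambda)+n^{-3}.\tag{6.3}$$
In particular, (A6) gives $\mathrm EL_{t,\beta_t}\le C\lambda^2$.

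Let $D_t=V_t-\mathrm E(\hat Y_t\mid H_t)$ and $D_{T+1}=0$. Taking conditional expectations in (3.1),
$$D_t=L_{t,\beta_t}+\Big\{1-\frac{\pi_t(\tilde d_t)}{\hat\pi_t(\tilde d_t)}\Big\}(Q_t-\hat Q_t)(\tilde d_t)+\mathrm E\Big\{\frac{I(A_t=\tilde d_t)}{\hat\pi_t(A_t)}D_{t+1}\Bigm|H_t\Big\}.$$
The middle term has $L^1$ norm at most $C\Delta$. Iterating, we obtain
$$\Big|V_0-\mathrm E\hat Y_1-\sum_tR_t(\beta_t)\Big|\le C\Delta,\qquad\mathrm E|D_t|\le C(\lambda^2+\Delta).\tag{6.4}$$
Since $(Q_t-\hat Q_t)(B)-(Q_t-\hat Q_t)(0)=Z_t^T(\beta_t-\tilde\beta_t)$, the same calculation gives
$$\mathrm E\big|\mathrm E(e_t\mid H_t,B)-Z_t^T(\beta_t-\tilde\beta_t)\big|\le C(\Delta+\mathrm E|D_{t+1}|)\le C(\lambda^2+\Delta).\tag{6.5}$$

If $\kappa<\sqrt n/\ell^5$, then $\lambda^2\le n^{-1/2}/\ell$. If $p>\kappa^2$, then $\lambda^2\le\ell^4\omega_n$. In both cases $\hat R_t=0$, and (6.4) proves the proposition. Otherwise $\log(np)\le3\ell$, and we have
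$$n^{-1/2}\le\ell^5r^2,\qquad p\ge s\ge\kappa/(3\ell).\tag{6.6}$$
Assume (6.6) from now on. Fix $t$ and drop this subscript, except in $\beta_t$.

*Step 2: the candidates.* We have $|\mathcal G|\le(3pn^2)^s\le e^{3\kappa}$. Define the nonrandom set
$$\mathcal B=\{\beta\in\mathcal G:\Pr(g_\beta\le u)\le6\ell u\text{ for all }u\ge r^2\}.$$
Round $\beta_t$ to $\bar\beta\in\mathcal G$, so that $\|\bar\beta-\beta_t\|_2\le n^{-3/2}$. By (A4) and (A6), $\Pr(g_{\bar\beta}\le u)\le Cu$ for $u\ge r^2$.

Apply Bernstein's inequality to the events $\{g_\beta\le u\}$, for $\beta\in\mathcal G$ and $u=2^ir^2\le1$. With probability tending to one, all of them satisfy $\Pr\le2\mathbb P_m+Cr^2$ and $\mathbb P_m\le2\Pr+Cr^2$. Hence
$$\bar\beta\in\hat{\mathcal B}\subseteq\mathcal B.\tag{6.7}$$

For $\beta\in\mathcal B$, (6.3) gives $\Pr(\mathcal D_\beta)\le7\ell\lambda$ and $R(\beta)\le C\ell\lambda^2$. Thus $w[L_\beta]_\lambda$ is bounded by $C\lambda$ and has variance at most $C\ell\lambda^3$. By Bernstein's inequality again, with probability tending to one,
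$$\max_{\beta\in\mathcal B}|R_m(\beta)-R(\beta)|\le C\big(r\sqrt{\ell\lambda^3}+\lambda r^2+n^{-3}\big)\le\ell^4r^{5/2}.\tag{6.8}$$

*Step 3: a comparison polynomial.* We construct a polynomial $G^*$ for which (3.2) is small. It may depend on the true distribution, but not on $(\beta,\eta)$. Put
$$b^2=\ell^{20}\frac{\sqrt p\,(1+r^2\sqrt\kappa)}n,\qquad K=\lceil\ell^3(1+r^2/b^2)\rceil,\qquad q=\lceil\ell^7\kappa\rceil.$$
By (6.6), $b^2\ge\ell^{19}r^4$. This, (6.6) and the definition of $\mathcal E$ give
$$b\ge r^2\ge1/n,\qquad Kq\le m/2,\qquad p+q\le C\ell^8p,\qquad|\mathcal B||\mathcal E|\le e^{2q}.\tag{6.9}$$
If $b>\lambda$, take $G^*=0$. Its error for $R(\beta)$ is at most $C\ell\lambda^2$ on $\mathcal B$. Until Step 6, assume $b\le\lambda$.

Let $\tau(\beta)=(X_a^T\beta)_{a=1}^J$ and
$$F(\beta)=\mathrm E\big[w\{bf(\tau(\beta)/b)-X_{\tilde d}^T\beta\}\big].$$
Let $\Phi$ be the Taylor polynomial of $F$ at $\tilde\beta$ of degree $K$. Let $\Omega=(\mathrm EZZ^T)^{-1}$, whose operator norm is at most $JM$. For $y\in\mathbb R^m$, put $U_i=\tilde\beta+\Omega Z_iy_i$. For any $\beta'\in\mathbb R^p$, define
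$$G^*(y)=\sum_{j=0}^KW_j,\qquad W_j=\frac1{j!}\operatorname*{ave}_{i_1,\dots,i_j\text{ distinct}}\nabla^j\Phi(\beta')[U_{i_1}-\beta',\dots,U_{i_j}-\beta'].\tag{6.10}$$
This polynomial is multi-affine in $y$. It does not depend on $\beta'$, because its derivative in $\beta'$ telescopes to zero.

Fix $\beta\in\mathcal B$ and $\eta\in\mathcal E$, and take $y=\mu(\beta)+\sigma\eta+\sigma\xi$. Choose
$$\beta'=\tilde\beta+\Omega\,\mathrm E\{Z[Z^T(\beta-\tilde\beta)]_\lambda\}.$$
Without truncation this would equal $\beta$, and sub-Gaussian tails give $\|\beta'-\beta\|_2\le n^{-3}$. We bound the terms of (6.10) in the norm
$$\|W\|_*=\{\mathrm E(\mathrm E_\xi W^2)^q\}^{1/(2q)}.$$

*Step 4: the derivatives of $\Phi$.* For $0\le j\le K$ and $\mathbf a\in\{1,\dots,J\}^j$, take the Taylor polynomial of $\partial_{\mathbf a}f$ of degree $K-j$ at $\tau(\tilde\beta)/b$. Let $c_{\mathbf a}$ be $w$ times its value at $\tau(\beta')/b$. Apart from the contribution of the linear term in $F$, which matters only for $j\le1$,
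$$\nabla^j\Phi(\beta')=b^{1-j}\sum_{\mathbf a}\mathrm E(c_{\mathbf a}X_{a_1}\otimes\dots\otimes X_{a_j}).\tag{6.11}$$

By Lemma 6.3, all derivatives of $f$ of positive order are bounded by one constant. With $i=K-j+1$, the Taylor remainder therefore has $L^2$ norm at most
$$\frac{C(C\ell r/b)^i}{\sqrt{i!}}\le C2^{-i}\exp(C\ell^2r^2/b^2)\le2^jn^{-2}.$$
Here we used $x^i/\sqrt{i!}\le2^{-i}e^{2x^2}$ and the choice of $K$. Replacing $\beta'$ by $\beta$ costs at most $Cn^{-3}/b$. Thus
$$\|c_{\mathbf a}-w\,\partial_{\mathbf a}f(\tau(\beta)/b)\|_{L^2}\le2^j/n.\tag{6.12}$$

Since $\beta\in\mathcal B$ and $b\ge r^2$, summing over dyadic ranges of $g_\beta$ gives $\mathrm E(1+g_\beta/b)^{-2}\le C\ell b$. Combining this with Lemma 6.3 and (6.12),
$$|W_0-R(\beta)|\le C\ell b^2,\qquad\|\nabla\Phi(\beta')\|_2\le C\{\ell b+\Pr(\mathcal D_\beta)\}^{1/2}\le C\ell^{3/2}r^{1/2}.\tag{6.13}$$
The gradient bound uses $\|\mathrm E(WX_a)\|_2\le C\|W\|_{L^2}$.

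For $j\ge2$, the same facts give $\|c_{\mathbf a}\|_{L^1}\le C2^j\ell b$ and $\|c_{\mathbf a}\|_{L^2}\le C2^j$. For a unit vector $v$, the event $|v^TX_a|>2M\sqrt\ell$ has probability at most $2n^{-4}$. Splitting on this event and using Hölder's inequality,
$$\mathrm E|c_{\mathbf a}||v^TX_a|^j\le(2M\sqrt\ell)^j\|c_{\mathbf a}\|_{L^1}+\frac{(Cj)^{j/2}}n\|c_{\mathbf a}\|_{L^2}\le\ell b\,(Cj\ell)^{j/2}.\tag{6.14}$$

*Step 5: the random terms.* Fix $1\le j\le K$ and put $k=\lfloor m/j\rfloor$. By (6.9), $k\ge\max\{q,n/(4j)\}$. For disjoint sets $I_1,\dots,I_j\subseteq\{1,\dots,m\}$ of size $k$, let $\bar U_l=k^{-1}\sum_{i\in I_l}(U_i-\beta')$. By symmetry, $j!W_j$ is the average of $\nabla^j\Phi(\beta')[\bar U_1,\dots,\bar U_j]$ over all such choices. It suffices to bound one choice.

The matrices $\Gamma_l=\mathrm E_\xi\bar U_l\bar U_l^T$ are independent, and
$$\Gamma_l=z_lz_l^T+N_l,\qquad z_l=\mathrm E_\xi\bar U_l,\qquad N_l=\frac{\sigma^2}{k^2}\sum_{i\in I_l}\Omega Z_iZ_i^T\Omega.$$
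Let $q_l$ be the number of nonzero entries of $\eta$ in $I_l$, and put $v_l=\lambda^2/k+\sigma^2q_l/k^2$. Since $|\mu_i|\le\lambda$, the vector $z_l-\mathrm Ez_l$ has $\psi_2$ norm at most $C\sqrt{v_l}$ in every unit direction. By the choice of $\beta'$, only the outliers contribute to its mean, so $\|\mathrm Ez_l\|_2^2\le C\sigma^2q_l^2/k^2\le Cqv_l$.

For unit $x$, (6.1) and Bernstein's inequality with $q\le k$ now give
$$\|(x^Tz_l)^2\|_{L^q}\le Cqv_l,\qquad\big\|\|z_l\|_2^2\big\|_{L^q}\le C(p+q)v_l,\qquad\|x^TN_lx\|_{L^q}\le C\sigma^2/k.\tag{6.15}$$
By Minkowski's inequality, $\|\langle N_l,S\rangle\|_{L^q}\le C\sigma^2\operatorname{tr}(S)/k$ for every fixed positive semidefinite $S$. Write
$$\langle\Gamma_l,\Gamma_l'\rangle=(z_l^Tz_l')^2+\langle N_l,\Gamma_l'\rangle+\langle z_lz_l^T,N_l'\rangle,$$
and condition on one copy in each term. This yields
$$\gamma_l\le C\sqrt{p+q}\,\big(\sqrt q\,v_l+\sigma^2/k\big).$$
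Since $\sum_lq_l\le q_0$, we have $j^{-1}\sum_lv_l\le Cj\ell^8r^2/n$. By (6.9) and the inequality between geometric and arithmetic means,
$$\Big(\prod_l\gamma_l\Big)^{1/j}\le\frac1j\sum_l\gamma_l\le\frac{j\ell^{16}\sqrt p\,(1+r^2\sqrt\kappa)}n=\frac{jb^2}{\ell^4}.$$

For $j\ge2$, apply Lemma 6.2 to each of the $J^j$ summands in (6.11), with $d\nu=c_{\mathbf a}\,dP$ and $x_l=X_{a_l}$. The variable $\Lambda$ is then the $\xi$-mean square of $\int\prod_lX_{a_l}^T\bar U_l\,d\nu$. By (6.14),
$$\|W_j\|_*\le\frac{J^jb^{1-j}}{j!}\,\ell b\,(Cj\ell)^{j/2}\Big(\frac{jb^2}{\ell^4}\Big)^{j/2}\le\ell b^2(C\ell^{-3/2})^j.$$
For $j=1$, (6.6), (6.13) and (6.15) give
$$\|W_1\|_*\le C\ell^{3/2}r^{1/2}(qv_1+\sigma^2/m)^{1/2}\le C\ell^9r^{5/2}.$$
Summing over $j$, we obtain $\|G^*(y)-R(\beta)\|_*\le C(\ell b^2+\ell^9r^{5/2})$.

*Step 6: conclusion.* By Markov's inequality, $[\mathrm E_\xi\{G^*(y)-R(\beta)\}^2]^{1/2}$ exceeds $e^2$ times this bound with probability at most $e^{-4q}$. There are at most $e^{2q}$ pairs $(\beta,\eta)$. Combine a union bound with (6.7), (6.8) and the case $b>\lambda$. With probability tending to one, the square root of (3.2) at $G^*$, and hence at $\hat G$, is at most
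$$C\{\ell\min(b,\lambda)^2+\ell^9r^{5/2}\}\le\ell^{22}\omega_n.$$

Condition on the stage-$t$ histories and the labels of the evaluation half. This fixes $\hat G$, $\mu(\bar\beta)$ and $R_m(\bar\beta)$. The truncated residuals are conditionally independent, with variances at most $\ell^2\le\sigma^2/2$. Write their conditional means as $\mu_i(\bar\beta)+\sigma\alpha_i$, so that $|\alpha_i|\le1$.

The residual $e$ is sub-Gaussian with bounded norm. By (6.5), (6.6) and sub-Gaussian tails for the two truncations,
$$\mathrm E\|\alpha\|_1\le Cn(\lambda^2+\Delta+n^{-3/2})/\sigma\le C\ell^4\kappa=o(q_0).$$
So, with probability tending to one, Lemma 6.1 applies to $\hat G-R_m(\bar\beta)$. Chebyshev's inequality then gives $|\hat R-R_m(\bar\beta)|\le\ell^{23}\omega_n$ with probability tending to one. Finally, use (6.8), the bound $|R(\bar\beta)-R(\beta_t)|\le Cn^{-3/2}$, and (6.4). $\square$

**Proof of Theorem 3.1.** We first verify (A7). Here $\Delta=0$, so only the rate of $\tilde\beta_t$ needs proof.

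Define $Y_t^\circ$ like $\tilde Y_t$, but with the true coefficients. Backward induction gives $\mathrm E(Y_{t+1}^\circ\mid H_t,A_t)=Q_t(A_t)$. Hence $\varpi_tY_{t+1}^\circ-Z_t^T\beta_t$ is sub-Gaussian, with mean zero given $(H_t,B)$. Bernstein's inequality and union bounds over coordinates and sparse nets show that the following hold in the training half with probability tending to one.

- The average of $Z_t(\varpi_tY_{t+1}^\circ-Z_t^T\beta_t)$ has maximum norm at most $C\sqrt{\log(np)/n}$.
- In all $2s$-sparse unit directions, the empirical second moments of $Z_t$ and $X_{t,a}$ are within $Cr$ of their means.

On this event, $\tilde Y_{t+1}-Y_{t+1}^\circ$ has empirical $L^2$ norm at most $C\sum_{u>t}\|\tilde\beta_u-\beta_u\|_2$. Comparing the least squares criterion at $\tilde\beta_t$ and $\beta_t$ gives
$$\|\tilde\beta_t-\beta_t\|_2^2\le C\|\tilde\beta_t-\beta_t\|_2\Big(r+\sum_{u>t}\|\tilde\beta_u-\beta_u\|_2\Big).$$
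By induction, all these errors are at most $Cr$, which proves (A7).

Given the training half, $\hat Y_1$ has bounded $\psi_2$ norm. Thus $(\mathbb P_m-\mathrm E)\hat Y_1=O_p(n^{-1/2})$, and Proposition 6.1 proves (i).

Under (3.3), $\ell^{24}\omega_n=o(n^{-1/2})$. By (6.3), $\tilde d_t$ differs from the optimal decision with probability at most $C\lambda$. Hence $\hat Y_1-Y^{or}$ tends to zero in probability. Both variables have bounded fourth moments, so $\|\hat Y_1-Y^{or}\|_{L^2}=o_p(1)$. Chebyshev's inequality gives
$$(\mathbb P_m-\mathrm E)(\hat Y_1-Y^{or})=o_p(n^{-1/2}).$$
Also $\mathrm EY^{or}=V_0$, by (6.4) with the true propensity scores and coefficients. Proposition 6.1, applied to both halves, proves the expansion in (3.4). The same $L^2$ convergence gives $\hat\sigma_V^2-\operatorname{Var}(Y^{or})=o_p(1)$, and Lyapunov's theorem gives the normal limit. $\square$

**Proof of Theorem 4.1.** Condition (A7) is now assumed, so Proposition 6.1 gives (i) as before. Condition (A8) makes its term $C\Delta$ of order $o_p(n^{-1/2})$. Together with (6.3), it also ensures that $\hat Y_1-Y^{or}$ tends to zero in probability. The last paragraph of the preceding proof then applies. $\square$

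**Proof of Theorem 5.1.** We treat the three terms of $\varepsilon_n$ separately. For each, we construct two priors on $\mathcal P$, with $V_0$ constant on the support of each, whose sample distributions are within total variation distance $1/2$. Every estimator then misses by half the difference of the two values with worst-case probability at least $1/4$.

*The base model.* First let $T=J=1$. For a small $\rho>0$, let $X=(S,W)$, where $S\in\{0,1\}$ has $\Pr(S=0)=\rho$ and $W\sim N(0,I_{p-1})$ is independent of $S$. Let $A$ be an independent fair coin, and let
$$Y=A(S+W^T\theta)+\epsilon,\qquad\epsilon\sim N(0,1),\qquad\rho\le\|\theta\|_2\le2\rho,\qquad\|\theta\|_0\le s-1.$$
The contrast $S+W^T\theta$ has density at most $C$ on $[-1/2,1/2]$, and $\mathrm EXX^T\succeq(1-\rho)I$. Hence (A3)–(A6) hold. They still hold if the noise variance is reduced, or if the density of $W$ given $S=0$ is multiplied by a factor in $[1/2,2]$. Below, $N$ is a standard normal variable and $\phi$ is its density.

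For general $T$ and $J$, use this model for treatment 1 at stage 1. If $A=0$, draw $A_1$ uniformly from the other treatments. Put $X_{1,a}=(-1,0,\dots,0)$ for $a\ge2$. At later stages, randomize uniformly and put $\beta_t=(1,0,\dots,0)$ and $X_{t,a}=(-1,W_t)$ for $a\ge1$, with fresh standard normal vectors $W_t$. Subtract one from $Y$ for each of these added nonzero treatments that is received.

The resulting distribution lies in $\mathcal P$ and has the same optimal value. Its data are generated from the binary data and independent randomness. It therefore suffices to treat $T=J=1$.

*The first term.* Compare a base model with the one obtained by adding $1/(2\sqrt n)$ to $Y$. The sample distributions are within distance $1/4$.

*The second term.* Put $k=\min(s-1,\lfloor\sqrt{p-1}\rfloor)$, and define $\rho$ by
$$4n\rho^2=k\log\Big(1+\frac{p-1}{20k^2}\Big).$$
Then $\rho\to0$. Considering $p\le n^4$ and $p>n^4$ separately gives $\rho^2\ge c\min(\kappa,\sqrt p)/(n\ell)$.

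Let $\theta$ have equal positive entries on a uniformly random set of $k$ coordinates. Its norm is $\rho$ under the first prior and $2\rho$ under the second. Give $\epsilon$ conditional variance $1-A\|\theta\|_2^2$. We have
$$V_0=(1-\rho)\mathrm E(1+\|\theta\|_2N)_++\rho\|\theta\|_2\phi(0).$$
The first term increases with $\|\theta\|_2$, so the two values differ by at least $\phi(0)\rho^2$.

Compare each mixture with the distribution having $\theta=0$. Given $A=1$, the pair $(W,Y-S)$ is Gaussian, with standard marginals and cross-covariance $\theta$. A Gaussian integral shows that the likelihood ratios for $\theta$ and $\theta'$ have inner product $(1-\theta^T\theta')^{-1}$. For independent draws from either prior,
$$1+\chi^2=\mathrm E\Big\{\frac12+\frac1{2(1-\theta^T\theta')}\Big\}^n\le\mathrm Ee^{n\theta^T\theta'}\le\exp\Big\{\frac{k^2}{p-1}\big(e^{4n\rho^2/k}-1\big)\Big\}=e^{1/20}.$$
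The second inequality bounds the moment generating function of the hypergeometric overlap by the binomial one [6, Theorem 4]. The two mixtures are therefore within distance $1/4$.

*The third term.* We may assume that $r^{5/2}$ is the largest term of $\varepsilon_n$. Then $p<\kappa^2$ and $\kappa\ge n^{3/5}$, so $d=s-1\ge\kappa/(6\ell)\to\infty$.

Let $v$ be uniform on $\{\pm d^{-1/2}\}^d$, padded with zeros. Put
$$\rho^2=\frac d{45n},\qquad\theta=\rho v,\qquad\alpha^2=\frac d{64n\rho}=\frac{45\rho}{64},\qquad\nu^2=4\ell,$$
and let $\varphi(x)=\cos(\nu x)-e^{-\nu^2/2}$, so that $\mathrm E\varphi(N)=0$. The first prior uses the base model. The second multiplies the density of $W$ given $S=0$ by $1+\alpha\varphi(W^Tv)$.

Integration by parts gives $\int_0^\infty x\phi(x)\cos(\nu x)\,dx=-\phi(0)\nu^{-2}+O(\nu^{-3})$. The optimal values therefore differ by
$$\rho^2\alpha\,|\mathrm E\{N_+\varphi(N)\}|\ge c\rho^{5/2}/\ell\ge cr^{5/2}/\ell^3.$$

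To compare the mixtures, first replace the outcomes by the auxiliary observation
$$\zeta=\sqrt{d/5}\,v+N(0,I_d),$$
whose noise is independent of everything else. Let $v$ and $v'$ be independent draws from the posterior given $\zeta$. For the two distributions of $\{\zeta,(X_i,A_i)_{i\le n}\}$,
$$1+\chi^2=\mathrm E\{1+\rho\alpha^2\Psi(v^Tv')\}^n\le\mathrm Ee^{d\Psi(v^Tv')/64}.$$
Here $\Psi(x)=e^{-\nu^2}\{\cosh(\nu^2x)-1\}$ is the covariance of $\varphi$ at two standard normals with correlation $x$. It satisfies $0\le\Psi\le1$, and $\Psi(x)\le n^{-2}$ for $|x|\le1/2$.

Unconditionally, the products $dv_iv_i'$ are i.i.d. signs with mean
$$\mathrm E\tanh^2(\zeta_i/\sqrt5)\le\mathrm E\zeta_i^2/5=6/25.\tag{6.16}$$
Hoeffding's inequality gives $\Pr(|v^Tv'|>1/2)\le2e^{-d/32}$. Thus
$$1+\chi^2\le e^{d/n^2}+2e^{-d/64}\to1.$$

It remains to recover the outcomes from $\zeta$. Let $\mathbf B$ be the $n\times d$ matrix whose $i$th row is $A_i/(3\sqrt n)$ times the first $d$ coordinates of $W_i$. Its operator norm is at most one with probability tending to one under the first mixture, and hence under the second. On this event, form
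$$(A_iS_i)_{i\le n}+\mathbf B\zeta+N(0,I_n-\mathbf B\mathbf B^T)$$
with fresh noise. Given $v$ and all $(X_i,A_i)$, this vector has exactly the distribution of the outcomes under either prior. The total variation distance between the original mixtures therefore tends to zero. $\square$

**Proof of Proposition 5.1.** Use the first prior of the last construction, with $d=s-1\to\infty$. The added treatments can only increase regret, so again take $T=J=1$.

Let $x=\mathrm E_W\{\hat d(0,W)W\}$, where $W$ is a new standard normal vector. Then $\|x\|_2\le\mathrm EN_+=\phi(0)$. The patients with $S=0$ contribute regret $\rho^2\{\phi(0)-x^Tv\}$.

Up to an event of vanishing probability, the data can be generated from $\zeta$ and randomness independent of $(v,\zeta)$. In that experiment, $x$ and $v$ are independent given $\zeta$. By (6.16) and the law of large numbers, $\|\mathrm E(v\mid\zeta)\|_2\le1/2$ with probability tending to one. The coordinates of $v$ are conditionally independent, so $\operatorname{Var}(x^Tv\mid\zeta,x)\le\phi(0)^2/d$.

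Hence $x^Tv\le3\phi(0)/4$ with probability tending to one. The regret is then at least $\phi(0)\rho^2/4\ge cs/n$. $\square$

## 7. Discussion

Under (A1)–(A6), the region where the optimal value admits root-$n$ inference is now determined up to powers of $\log n$. It is the same for any fixed numbers of stages and treatments. It is strictly larger than the region where the optimal regime can be learned with negligible regret.

Several questions remain. The program (3.2) has exponential size, so our results describe what the data permit and do not provide a practical algorithm. The estimator uses an upper bound on the sparsity, and the logarithmic factors have not been optimized. When $\kappa>n^{2/3}$ and $n<p<\kappa^2$, root-$n$ inference is impossible, but our upper and lower rates need not agree. Finally, (A6) excludes exact ties between the best treatments, and we do not know the threshold when such ties have positive probability.
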